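# Investment Models with Singular Transactions: A Short Proof of the Viscosity Characterization under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite horizon consumption and investment with one bond, one stock and proportional transaction costs. The utility is nonnegative, continuous, concave and of at most power growth, and the discount rate satisfies Merton's finiteness condition. We give a short proof that the value function is the smallest concave continuous constrained viscosity solution of the Hamilton-Jacobi-Bellman equation, and the only one that grows more slowly than an explicit power. The proof mollifies a concave supersolution and uses neither optimal policies nor doubling of variables. Tourin and Zariphopoulou (1994) asserted uniqueness among all concave, uniformly continuous functions. We prove this for large discount rates and show by an example that it is false in general.

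## 1. Introduction

This paper concerns an agent who consumes out of a portfolio of a bond and a stock, and who pays a proportional fee on every trade. The main theorem of Tourin and Zariphopoulou (1994), cited below as TZ, identifies the value function as the only concave, uniformly continuous constrained viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation. Our goal is a short, self-contained proof. The statement needs a correction, because uniqueness can fail unless growth at infinity is restricted.

We begin with the model. The holdings $X_t=(x_t,y_t)$ in bond and stock satisfy

$$
\begin{cases}
dx_t=(rx_t-C_t)\,dt-(1+\lambda)\,dM_t+(1-\mu)\,dN_t,\\
dy_t=by_t\,dt+\sigma y_t\,dW_t+dM_t-dN_t,\qquad X_{0-}=X=(x,y).
\end{cases}\tag{1.1}
$$

Here $b>r>0$, $\sigma\ne0$, $\lambda,\mu\ge0$ and $\lambda+\mu>0$. The filtration is the augmented filtration of the Brownian motion $W$. The *consumption rate* $C\ge0$ is progressively measurable and locally integrable. The *cumulative purchases* $M$ and *sales* $N$ are adapted, right continuous and nondecreasing, with $M_{0-}=N_{0-}=0$.

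The *liquidation value* and the *solvency region* are

$$
\ell(X)=\min\{x+(1-\mu)y,\ x+(1+\lambda)y\},\qquad \Omega=\{\ell>0\}.
$$

Thus $\bar\Omega$ is the convex cone generated by $(1+\lambda,-1)$ and $(-(1-\mu),1)$, and every trade moves the state in a direction of $-\bar\Omega$. A policy $(C,M,N)$ is *admissible* if $X_t\in\bar\Omega$ for all $t$ almost surely. The *value function* is the supremum over admissible policies

$$
u(X)=\sup E\int_0^\infty e^{-\beta t}U(C_t)\,dt\qquad(X\in\bar\Omega).
$$

We assume that, for some $K>0$ and $\gamma\in(0,1)$,

$$
U:[0,\infty)\to[0,\infty)\ \text{ is continuous and concave, and }\ U(c)\le K(1+c)^\gamma,\tag{1.2}
$$

$$
\beta>\rho(\gamma),\qquad\text{where }\ \rho(q)=rq+\frac{q(b-r)^2}{2\sigma^2(1-q)}.\tag{1.3}
$$

The smoothness and Inada conditions of TZ are not needed; continuity of $U$ at $0$ is tacit there. Condition (1.3) is the classical condition for finiteness of the frictionless value. Condition (1.7) of TZ is introduced for that purpose, but is printed with $b-r$ in place of $(b-r)^2/2$. The printed form implies (1.3) whenever $b-r\le2$.

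Since $\rho$ increases from $0$ to $\infty$ on $(0,1)$, there is exactly one $p\in(\gamma,1)$ with $\rho(p)=\beta$.

Write

$$
Lv=\tfrac12\sigma^2y^2v_{yy}+byv_y+rxv_x,\qquad \tilde U(\xi)=\sup_{c\ge0}\{U(c)-c\xi\}\in[0,\infty].
$$

The function $\tilde U$ is convex and nonincreasing, and it is finite and continuous on $(0,\infty)$. The HJB equation is

$$
F[v]:=\min\{\beta v-Lv-\tilde U(v_x),\ (1+\lambda)v_x-v_y,\ v_y-(1-\mu)v_x\}=0.\tag{1.4}
$$

**THEOREM.** *Assume (1.2) and (1.3).*

*(i) The value function $u$ is concave, uniformly continuous on $\bar\Omega$ and $O(|X|^\gamma)$ at infinity. It is a constrained viscosity solution of (1.4), and it is the smallest concave continuous one.*

*(ii) It is the only concave continuous constrained viscosity solution that is $o(|X|^p)$ at infinity.*

*(iii) If in addition $\beta>r+(b-r)(1+\lambda)/(\lambda+\mu)$, it is the only concave continuous constrained viscosity solution, with no restriction on growth.*

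Part (iii) gives the statement of TZ for large $\beta$. That statement cannot be proved in general. Section 4 exhibits data satisfying all the assumptions of TZ for which there is a second concave, uniformly continuous solution. This solution is $O(|X|^p)$, so $o$ cannot be replaced by $O$ in (ii).

We turn to earlier work. The frictionless problem is due to Merton (1971). Davis and Norman (1990) and Shreve and Soner (1994) solved the problem with costs for power and logarithmic utilities. For general utilities, the argument of TZ uses the Dynamic Programming Principle, the existence of optimal policies, a lemma on their jumps, and a comparison lemma modelled on Ishii and Lions (1990). None of these four is proved there.

The closest complete treatments that we know are Kabanov and Klüppelberg (2004) and De Vallière, Kabanov and Lépinette (2016), which cover more general markets. They prove both halves of the Dynamic Programming Principle, and they obtain uniqueness for the Dirichlet problem by doubling variables and applying Ishii's lemma. Their uniqueness class is defined by a Lyapunov function, and we borrow this device. Benth, Karlsen and Reikvam (2001) treat constrained solutions of a related singular problem. The stochastic Perron method of Bayraktar and Sîrbu (2013), applied to transaction costs by Bayraktar and Zhang (2015), avoids dynamic programming but needs a separate comparison theorem.

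Our proof rests on one lemma: a concave supersolution is a locally uniform limit of smooth strict supersolutions, up to the boundary. These approximations are test functions, so comparison follows from the definition of a subsolution. They also give the subsolution property of $u$, through the bump construction in Perron's method (Ishii (1987)). The boundary needs no separate argument in either step. Of dynamic programming we need only one inequality, for constant consumption without trading, and we prove it. The outside results used in the proof of the Theorem are Itô's formula, the strong Markov property of $W$, and Alexandrov's theorem.

Approximating a Bellman equation from one side by smooth functions is an old idea; see Fleming and Vermes (1989), Krylov (2000) and Barles and Jakobsen (2002). The point here is that concavity makes a plain convolution sufficient, although the coefficients vary and the diffusion degenerates.

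Section 2 contains a verification lemma and the basic properties of $u$. Section 3 proves the Theorem. Section 4 gives the counterexample, and Section 5 concludes.

## 2. Basic properties of the value function

Put $e=(1,0)$. We call the last two terms of (1.4) the *gradient terms*. They are both nonnegative exactly when $Dv\cdot Z\ge0$ for all $Z\in\bar\Omega$, and then $v_x\ge0$.

Let $z(X)=x+k_0y$, where $k_0$ is the midpoint of $[1-\mu,1+\lambda]$. The gradient terms of $z$ are positive, and $z$ is comparable to $|X|$ on $\bar\Omega$. Hence the triangles

$$
T_R=\bar\Omega\cap\{z\le R\}
$$

are compact and exhaust $\bar\Omega$. For an admissible policy with $z(X)<R$, let $\tau_R=\inf\{t\ge0:z(X_t)\ge R\}$. Since $z(X_t)$ has no upward jumps, $X_t\in T_R$ up to and including time $\tau_R$. Paths are locally bounded, so $\tau_R\uparrow\infty$ as $R\to\infty$.

**LEMMA 2.1.** *Let $\phi$ be $C^2$ near $T_R$, with $F[\phi]\ge0$ on $T_R$. Then $\phi\ge0$ on $T_R$, and every admissible policy starting from $X$ with $z(X)<R$ satisfies*

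$$
E\int_0^{\tau_R}e^{-\beta t}U(C_t)\,dt\le\phi(X).
$$

*Proof.* On the convex set $T_R$, the function $\phi$ is nondecreasing in the directions of $\bar\Omega$. In particular $\phi\ge\phi(0)$. Since $L\phi(0)=0$, we have $\beta\phi(0)\ge\tilde U(\phi_x(0))\ge0$.

Apply Itô's formula to $e^{-\beta t}\phi(X_t)$ up to time $\tau_R\wedge n$. The trading terms, whether continuous or jumps, are nonpositive by the monotonicity just noted. The stochastic integral has a bounded integrand. The drift is $e^{-\beta t}(L\phi-\beta\phi-C_t\phi_x)\le-e^{-\beta t}U(C_t)$. Take expectations, discard the nonnegative terminal value and let $n\to\infty$. ∎

As in TZ, we obtain bounds by valuing the stock at a price inside the spread. Let $s=h+x+ky$ with $h>0$ and $k\in[1-\mu,1+\lambda]$, and put $\pi=ky/s$. For $q>0$, the gradient terms of $s^q$ are nonnegative on $\bar\Omega$. Since $rx+bky\le rs+(b-r)ky$,

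$$
L(s^q)\le\big[qr+q(b-r)\pi+\tfrac12\sigma^2q(q-1)\pi^2\big]s^q.\tag{2.1}
$$

Maximizing over $\pi$ gives

$$
L(s^q)\le\rho(q)s^q\qquad(0<q<1).\tag{2.2}
$$

**PROPOSITION 2.2.** *If $U(c)\le a_0+a_1c^\gamma$ with $a_0,a_1\ge0$, then*

$$
u\le \frac{a_0}{\beta}+a_1\kappa\,\ell^\gamma,\qquad\text{where }\ \kappa=\Big(\frac{1-\gamma}{\beta-\rho(\gamma)}\Big)^{1-\gamma}.
$$

*Proof.* Let $\phi=a_0/\beta+a_1\kappa s^\gamma$. By (2.2) and the weighted arithmetic-geometric mean inequality, for every $c\ge0$,

$$
\beta\phi-L\phi+c\phi_x\ \ge\ a_0+a_1\kappa s^\gamma\big[\beta-\rho(\gamma)+\gamma c/s\big]\ \ge\ a_0+a_1c^\gamma\ \ge\ U(c).
$$

Thus $F[\phi]\ge0$ on $\bar\Omega$, and Lemma 2.1 with $R\to\infty$ gives $u\le\phi$. Let $h\to0$ and minimize over $k$. ∎

**PROPOSITION 2.3.** *The value function is concave and uniformly continuous on $\bar\Omega$, and $u(X+Z)\ge u(X)$ for $X,Z\in\bar\Omega$.*

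*Proof.* The dynamics are linear and $\bar\Omega$ is a convex cone, so admissible policies can be added and averaged. Averaging gives concavity. From any $Z\in\bar\Omega$ it is admissible to trade at once to $(\ell(Z),0)$ and then do nothing. This shows that $u\ge U(0)/\beta$. Adding this policy to a policy for $X$ gives $u(X+Z)\ge u(X)$.

By (1.2), for each $\varepsilon>0$ there is an $a_1$ such that $U(c)\le U(0)+\varepsilon+a_1c^\gamma$. Proposition 2.2 therefore yields

$$
0\le u-U(0)/\beta\le\omega(\ell),\tag{2.3}
$$

where $\omega$ is nondecreasing and $\omega(0)=\omega(0+)=0$. The horizontal line through $X\in\bar\Omega$ meets $\partial\Omega$ at $\hat X=X-\ell(X)e$. By concavity along this line,

$$
u(X+he)-u(X)\le u(\hat X+he)-u(\hat X)\le\omega(h)\qquad(h\ge0).
$$

Given $X'\in\bar\Omega$, take $h=(2+\lambda+\mu)|X-X'|$. Then $X+he-X'\in\bar\Omega$, so $u(X')\le u(X+he)\le u(X)+\omega(h)$. ∎

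## 3. Viscosity solutions

We use the same notion of solution as TZ, which goes back to Soner (1986). A function $\varphi\in C^2(\bar\Omega)$ *touches $v$ from above* at $X_0$ if $\varphi(X_0)=v(X_0)$ and $\varphi\ge v$ near $X_0$ in $\bar\Omega$. Touching from below is defined in the same way.

**DEFINITION 3.1.** An upper semicontinuous function is a *subsolution on $\bar\Omega$* if $F[\varphi](X_0)\le0$ whenever $\varphi$ touches it from above at $X_0\in\bar\Omega$. A continuous function is a *supersolution in $\Omega$* if $F[\varphi](X_0)\ge0$ whenever $\varphi$ touches it from below at $X_0\in\Omega$. A *constrained viscosity solution* is a continuous function on $\bar\Omega$ with both properties.

We recall Alexandrov's theorem: a concave function on an open convex subset of $\mathbb R^n$ has a second order Taylor expansion at almost every point (Evans and Gariepy (1992), Section 6.4).

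**LEMMA 3.2.** *Let $v$ be concave and continuous on $\bar\Omega$, and a supersolution in $\Omega$. For all $R,\eta>0$ there is a function $\phi$, smooth near $\bar\Omega$, such that $F[\phi]>0$ and $|\phi-v|<\eta$ on $T_R$.*

*Proof.* At a point where $v$ has a second order expansion, its Taylor polynomial minus any positive multiple of the squared distance to that point touches $v$ from below. Hence $F[v]\ge0$ almost everywhere, with derivatives understood pointwise.

Choose $h>0$ so that $f=v(\cdot+he)$ is within $\eta/2$ of $v$ on $T_R$. The function $f$ is concave on the open set $\{\ell>-h\}\supset\bar\Omega$, so it is Lipschitz near $T_R$. The shift leaves the gradient terms unchanged and adds $rhf_x\ge0$ to the first term of (1.4). Thus $F[f]\ge0$ almost everywhere.

Let $f^\varepsilon=f*\zeta_\varepsilon$, where $\zeta_\varepsilon\ge0$ is a standard mollifier of small radius $\varepsilon<1$. The gradient terms of $f^\varepsilon$ are nonnegative. Below, $\Lambda$ denotes constants that depend only on $f$, $R$, the mollifier and the data. On $T_R$,

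$$
|f^\varepsilon|+|Df^\varepsilon|\le\Lambda,\qquad 0\le(-f_{yy})*\zeta_\varepsilon\le-f^\varepsilon_{yy}\le\Lambda/\varepsilon.\tag{3.1}
$$

The outer bounds come from the Lipschitz property and concavity. The inequality $(-f_{yy})*\zeta_\varepsilon\le-f^\varepsilon_{yy}$ is Fatou's lemma, applied to the nonnegative second difference quotients of $-f$ in $y$.

Fix $X=(x,y)\in T_R$. If $X'=(x',y')$ is within $\varepsilon$ of $X$, then

$$
y'^2\le y^2+2\varepsilon|y|+\varepsilon^2\le(1+\sqrt\varepsilon)y^2+2\varepsilon^{3/2}.
$$

Since $-f_{yy}\ge0$, the inequality $F[f](X')\ge0$ gives, for almost every such $X'$,

$$
\tilde U(f_x)\le\beta f-byf_y-rxf_x-\tfrac12\sigma^2\big[(1+\sqrt\varepsilon)y^2+2\varepsilon^{3/2}\big]f_{yy}+\Lambda\varepsilon,
$$

where $f$ and its derivatives are evaluated at $X'$. The coefficients no longer depend on $X'$. Averaging against $\zeta_\varepsilon(X-X')$, and using Jensen's inequality and (3.1), we obtain at $X$

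$$
\tilde U(f^\varepsilon_x)\le\beta f^\varepsilon-byf^\varepsilon_y-rxf^\varepsilon_x-\tfrac12\sigma^2y^2(1+\sqrt\varepsilon)f^\varepsilon_{yy}+\Lambda\sqrt\varepsilon.\tag{3.2}
$$

Now set

$$
\phi=(1+\sqrt\varepsilon)f^\varepsilon+\sqrt\varepsilon\,(z+A),
$$

with a constant $A$ to be chosen. The gradient terms of $\phi$ are positive, because those of $z$ are. Moreover $\phi_{yy}=(1+\sqrt\varepsilon)f^\varepsilon_{yy}$, and $\phi_x\ge f^\varepsilon_x$ gives $\tilde U(\phi_x)\le\tilde U(f^\varepsilon_x)$. By (3.1) and (3.2),

$$
\beta\phi-L\phi-\tilde U(\phi_x)\ge(\beta A-\Lambda)\sqrt\varepsilon\quad\text{on }T_R.
$$

Choose $A>\Lambda/\beta$, and then $\varepsilon$ so small that $|\phi-f|<\eta/2$ on $T_R$. ∎

**THEOREM 3.3.** *Under (1.2) and (1.3), $u$ is a constrained viscosity solution of (1.4).*

*Proof.* i) *Supersolution.* Let $\varphi$ touch $u$ from below at $X_0\in\Omega$. For $Z\in\bar\Omega$ and small $t>0$,

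$$
\varphi(X_0-tZ)\le u(X_0-tZ)\le u(X_0)=\varphi(X_0).
$$

So the gradient terms of $\varphi$ are nonnegative at $X_0$.

Let $B\subset\Omega$ be a closed disc centred at $X_0$ on which $\varphi\le u$. Fix $c\ge0$ and $\delta>0$. Starting from $X_0$, consume at rate $c$ without trading until time $\tau$, the minimum of $\delta$ and the exit time from $B$. We claim that

$$
u(X_0)\ge E\Big[\int_0^\tau e^{-\beta t}U(c)\,dt+e^{-\beta\tau}u(X_\tau)\Big].\tag{3.3}
$$

We use a standard covering argument; compare Bouchard and Touzi (2011). Given $\varepsilon>0$, the open sets

$$
O_Z=\{X\in Z+\Omega:\ u(X)<u(Z)+\varepsilon\}\qquad(Z\in\Omega)
$$

cover $B$, since $X\in O_{X-he}$ for small $h>0$. Choose a finite subcover $O_{Z_1},\dots,O_{Z_n}$ and an $\varepsilon$-optimal policy for each $Z_i$.

At time $\tau$, take the first $i$ with $X_\tau\in O_{Z_i}$. Liquidate the surplus $X_\tau-Z_i$ and leave the proceeds in the bond. With the remainder, follow the policy for $Z_i$, driven by the Brownian motion $W_{\tau+\cdot}-W_\tau$. The combined policy is admissible. By the strong Markov property, its conditional reward after $\tau$ is at least

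$$
e^{-\beta\tau}(u(Z_i)-\varepsilon)\ge e^{-\beta\tau}(u(X_\tau)-2\varepsilon).
$$

Letting $\varepsilon\to0$ proves (3.3).

Replace $u$ by $\varphi$ in (3.3), apply Itô's formula, divide by $\delta$ and let $\delta\to0$. This gives $\beta\varphi-L\varphi\ge U(c)-c\varphi_x$ at $X_0$. Since $c$ is arbitrary, $F[\varphi](X_0)\ge0$.

ii) *Subsolution.* Suppose that $\varphi$ touches $u$ from above at $X_0\in\bar\Omega$ and that $F[\varphi](X_0)>0$. Adding the gradient terms shows that $\varphi_x(X_0)>0$. Hence $F$ is continuous near the values of $X$, $\varphi$ and its derivatives at $X_0$. Replacing $\varphi$ by its second order Taylor polynomial plus a small multiple of $|X-X_0|^2$, we may assume that $\varphi$ is a polynomial and that the contact is strict.

There are then a closed disc $B$ centred at $X_0$ and a $\delta>0$ such that $g=\varphi-2\delta$ satisfies

$$
F[g]\ge0\ \text{ on }B\cap\bar\Omega,\qquad g\ge u+\delta\ \text{ on }\partial B\cap\bar\Omega,\qquad g(X_0)=u(X_0)-2\delta.
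$$

Let $\Theta(t)=t^+-\arctan t^+$. This function is $C^2$ and convex, vanishes exactly for $t\le0$, and has $0\le\Theta'\le1$. Put $\eta=\Theta(\delta)/2$, so that $0<\eta<\delta$.

Take any $R$ with $B\subset\{z<R\}$. By part i), Lemma 3.2 applies to $u$; let $\phi$ be the function it provides. Define a smoothed minimum of $\phi$ and $g$ by

$$
\chi=\phi-\Theta(\phi-g)\ \text{ in }B,\qquad \chi=\phi\ \text{ outside }B.
$$

Since $\phi<g$ near $\partial B\cap\bar\Omega$, the function $\chi$ is $C^2$ near $T_R$. In $B$, put $\theta=\Theta'(\phi-g)\in[0,1]$. The inequalities $\Theta(t)\le t\Theta'(t)$ and $\Theta''\ge0$ give

$$
\chi\ge(1-\theta)\phi+\theta g,\qquad D\chi=(1-\theta)D\phi+\theta Dg,\qquad \chi_{yy}\le(1-\theta)\phi_{yy}+\theta g_{yy}.
$$

As a function of $(v,Dv,v_{yy})$, the operator $F$ is concave, nondecreasing in $v$ and nonincreasing in $v_{yy}$. Therefore $F[\chi]\ge(1-\theta)F[\phi]+\theta F[g]\ge0$ on $B\cap\bar\Omega$, and so $F[\chi]\ge0$ on all of $T_R$.

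At $X_0$ we have $\phi-g>\delta$, hence $\chi(X_0)\le u(X_0)+\eta-\Theta(\delta)=u(X_0)-\eta$. By Lemma 2.1, every admissible policy starting from $X_0$ satisfies

$$
E\int_0^{\tau_R}e^{-\beta t}U(C_t)\,dt\le u(X_0)-\eta.
$$

The number $\eta$ does not depend on $R$. Letting $R\to\infty$ and taking the supremum over policies gives $u(X_0)\le u(X_0)-\eta$, a contradiction. ∎

The same lemma gives the comparison result.

**THEOREM 3.4.** *Let $k\in(1-\mu,1+\lambda)$ and $q>0$ be such that $\psi=(1+x+ky)^q$ satisfies $L\psi\le\beta\psi$ on $\bar\Omega$. Let $w$ be a subsolution on $\bar\Omega$ with $w^+=o(|X|^q)$ at infinity. Let $v$ be concave and continuous on $\bar\Omega$, and a supersolution in $\Omega$. Then $w\le v$ on $\bar\Omega$.*

*Proof.* Otherwise there are $X_1\in\bar\Omega$ and $\varepsilon,\eta>0$ such that $w-v-\varepsilon\psi>\eta$ at $X_1$. Since $\psi$ is comparable to $(1+|X|)^q$ on $\bar\Omega$, we can choose $R>z(X_1)$ with $w\le\varepsilon\psi$ on the side $\{z=R\}$ of $T_R$. Let $\phi$ be given by Lemma 3.2. By Lemma 2.1, $\phi\ge0$ on $T_R$.

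The function $w-\phi-\varepsilon\psi$ is positive at $X_1$ and nonpositive on that side. It therefore attains a positive maximum $m$ over $T_R$ at a point $X_0$ with $z(X_0)<R$. Thus $\phi+\varepsilon\psi+m$ touches $w$ from above at $X_0$.

Adding $\varepsilon\psi+m$ decreases none of the three terms of (1.4). Indeed, $L\psi\le\beta\psi$, the gradient terms of $\psi$ are nonnegative, and $\tilde U$ is nonincreasing. Hence

$$
F[\phi+\varepsilon\psi+m](X_0)\ge F[\phi](X_0)>0,
$$

which contradicts the subsolution property of $w$. ∎

*Proof of the Theorem.* Propositions 2.2 and 2.3 and Theorem 3.3 give all of (i) except minimality. By (2.2), Theorem 3.4 applies with $q=p$.

Let $v$ be a concave continuous constrained solution. Since $u=o(|X|^p)$, comparison gives $u\le v$, which completes (i). If also $v=o(|X|^p)$, we exchange the two functions and get $v\le u$. This proves (ii).

For (iii), choose $k\in(1-\mu,1+\lambda)$, positive and so close to $1+\lambda$ that

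$$
\beta>r+(b-r)\frac{k}{k-1+\mu}.
$$

Take $h=1$ in (2.1). On $\bar\Omega$ the ratio $\pi$ is bounded, and $\pi\le k/(k-1+\mu)$ because $x+ky\ge(k-1+\mu)y$. So the bracket in (2.1) is uniformly less than $\beta$ for $q=1$, and hence also for some $q>1$. A concave function lies below an affine one, so $v^+=o(|X|^q)$. Theorem 3.4 gives $v\le u$. ∎

## 4. A counterexample with H.A.R.A. utility

Take

$$
\sigma=1,\qquad r=\beta=\tfrac14,\qquad b=\tfrac34,\qquad U(c)=c^{1/4},\qquad \gamma=\tfrac14,\tag{4.1}
$$

with any costs such that $\mu<1$. Here $\rho(q)=q/4+q/(8(1-q))$, so (1.3) holds and $p=1/2$. The utility satisfies all the conditions of TZ. Their condition (1.7), as printed, reads $\frac14>\frac1{16}+\frac16$ and also holds.

**PROPOSITION 4.1.** *For the data (4.1), equation (1.4) has a concave, uniformly continuous constrained viscosity solution $v\ne u$ with $v=O(|X|^{1/2})$ at infinity.*

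*Proof.* For $0<\varepsilon<1$, let $u_\varepsilon$ be the value function for the discount rate $\frac14+\varepsilon^2$ and the utility $U_\varepsilon(c)=c^{1/4}+\varepsilon c^{1/2}$. These data satisfy (1.2) and (1.3) with exponent $1/2$. So $u_\varepsilon$ is a concave constrained solution of the corresponding equation $F_\varepsilon=0$.

Apply Proposition 2.2 to the two parts of the reward separately. For the second part, $a_1\kappa=\varepsilon(2\varepsilon^2)^{-1/2}<1$. Thus

$$
0\le u_\varepsilon\le\kappa_0\ell^{1/4}+\ell^{1/2},\qquad u\le\kappa_0\ell^{1/4},\tag{4.2}
$$

with $\kappa_0$ independent of $\varepsilon$. This is (2.3) with a common $\omega$, so the proof of Proposition 2.3 gives the $u_\varepsilon$ a common modulus of continuity. By the Arzelà-Ascoli theorem, along some sequence $\varepsilon\to0$ they converge locally uniformly on $\bar\Omega$. The limit $v$ is concave, uniformly continuous and $O(|X|^{1/2})$.

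We check that $v$ is a constrained solution of (1.4). Let $\varphi$ touch $v$ from above at $X_0\in\bar\Omega$, or from below at $X_0\in\Omega$. Adding $\pm|X-X_0|^4$, we may assume that the contact is strict. Then $\varphi+m_\varepsilon$ touches $u_\varepsilon$ from the same side at a point $X_\varepsilon$, where $m_\varepsilon\to0$ and $X_\varepsilon\to X_0$. It suffices to show that

$$
F_\varepsilon[\varphi+m_\varepsilon](X_\varepsilon)\to F[\varphi](X_0)\quad\text{in }[-\infty,\infty).
$$

If $\varphi_x(X_0)>0$, this holds because $\tilde U_\varepsilon\to\tilde U$ locally uniformly on $(0,\infty)$. If $\varphi_x(X_0)\le0$, the limit and $F[\varphi](X_0)$ both equal $-\infty$. Indeed, $\tilde U_\varepsilon\ge\tilde U$, $\tilde U(0+)=\infty$, and $\tilde U=\infty$ on $(-\infty,0]$.

It remains to show that $v\ne u$. Starting from $(0,y)$ with $y>0$, sell stock at the rate $dN_t=\varepsilon^2y_t\,dt$ and consume the proceeds, $C_t=(1-\mu)\varepsilon^2y_t$. Then $x_t=0$, and $y_t$ is a geometric Brownian motion with

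$$
E\sqrt{y_t}=\sqrt y\,e^{(1/4-\varepsilon^2/2)t}.
$$

Counting only the reward $\varepsilon c^{1/2}$, we get

$$
u_\varepsilon(0,y)\ge\varepsilon^2\sqrt{(1-\mu)y}\int_0^\infty e^{-3\varepsilon^2t/2}\,dt=\tfrac23\sqrt{(1-\mu)y}.
$$

The same bound holds for $v$. By (4.2), $v(0,y)>u(0,y)$ for large $y$. ∎

The pair $v,u$ also contradicts Theorem 3.3 of TZ, which asserts comparison for every subsolution of sublinear growth.

## 5. Conclusions

Under (1.2) and (1.3), the value function is the smallest concave continuous constrained solution of the HJB equation, and the only one of growth $o(|X|^p)$. One smoothing lemma gives both the subsolution property and uniqueness.

Two limitations should be noted. First, the unrestricted uniqueness statement holds for large discount rates and fails for the data (4.1), but we have not determined the exact set of parameters for which it holds. Second, Theorem 3.4 requires a concave supersolution. This suffices for the characterization of the value function, but a convergence proof for numerical schemes may need comparison in a wider class.
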